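# On the Necessity of Polynomial Effective Optimism for Quadratic Confidence Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** GP-UCB is known to miss the minimax regret rate for Matérn kernels when its confidence bound is valid and its effective optimism level grows polynomially. We ask whether a sharper concentration inequality, a better estimator, or data-dependent tuning could remove this growth. For confidence sets built from a least-squares fit and an RKHS norm, none of them can. We prove that the best worst-case regret of optimism over any valid, nonvacuous sequence of such sets is $\Theta(T^{(\nu+2d)/(2\nu+2d)})$, for every smoothness $\nu$ and dimension $d$. We then allow intersections of $m$ ellipsoids with arbitrary data-dependent centers and shapes. The best regret bound that these can certify is $\widetilde\Theta(m^{-1/2}T^{(\nu+2d)/(2\nu+2d)}+T^{(\nu+d)/(2\nu+d)})$. Up to logarithmic factors, $T^{\nu d/((\nu+d)(2\nu+d))}$ ellipsoids are therefore necessary and sufficient to certify the minimax rate.

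## 1. Introduction

Optimism is a standard way to optimize a function whose evaluations are costly and noisy. The learner keeps a set of functions consistent with the data and samples where some member of the set is largest. GP-UCB (Srinivas et al. 2010) is the best-known example. Its set is an ellipsoid in a reproducing kernel Hilbert space (RKHS), centered at the kernel ridge estimate.

For Matérn kernels, the minimax regret has order $T^{(\nu+d)/(2\nu+d)}$ up to logarithmic factors. Wang and Zhang (2023) identified an obstacle to reaching this rate. They defined the *effective optimism level* $L_t=\rho_t\beta_t$, the product of the ridge parameter and the exploration coefficient. For prescribed schedules satisfying a uniform confidence bound, they proved a regret lower bound of order
$$T^{\frac{\nu+d}{2\nu+d}}L_T^{\frac{\nu}{2\nu+d}}.\tag{1}$$

Polynomial growth of $L_t$ is a hypothesis in that conclusion, motivated by the available concentration inequalities. This paper asks whether the growth is forced. Since $L_t$ is the squared radius of the confidence ellipsoid, one might hope to reduce it with a better inequality, a better center, or a calibration specific to the algorithm's own trajectory.

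We show that the growth is a consequence of the quadratic shape of the set. Our first theorem covers optimistic algorithms whose confidence sets judge a function by its squared-error fit and its RKHS norm. The estimator, the regularization, and the thresholds may depend on the data in any way. If the sets cover the objective and are not vacuous, the worst-case regret is at least of order
$$T^{\frac{\nu+2d}{2\nu+2d}},$$
and this order is attained. It equals (1) at $L_T=T^{d/(2\nu+2d)}$.

Our second theorem measures how far one must move from a single ellipsoid. With $m$ arbitrary ellipsoids, the best certifiable regret improves by the factor $\sqrt m$, up to logarithms, until it reaches the minimax rate.

Section 2 gives the model and earlier work, and Section 3 states the results. Section 4 builds the hard instances, Section 5 proves the regret bounds, and Section 6 concludes.

## 2. Problem Formulation

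Let $\mathcal D=[0,1]^d$, and let $\Psi$ be a Matérn kernel with smoothness $\nu>0$ and $\Psi(0)=1$. Write $\mathcal H$ for its RKHS on $\mathcal D$ and $\|\cdot\|$ for the norm, so that $\|g\|_\infty\le\|g\|$. The objective $f$ lies in $\mathcal B=\{g:\|g\|\le B\}$. A query $x_t$ returns $y_t=f(x_t)+\varepsilon_t$, where the $\varepsilon_t$ are independent $N(0,\varsigma^2)$ with $\varsigma>0$. With $f^\star=\max f$, the regret is
$$\mathcal R(T;f)=\sum_{t=1}^T[f^\star-f(x_t)].$$
Constants $c,C$ may change between occurrences. Unless stated otherwise, they depend only on $\Psi,d,B,\varsigma$.

### 2.1. Optimism and Confidence Sets

At round $t$, a *procedure* chooses a set $\mathcal C_t\subset\mathcal H$ and a point $x_t$, measurably in the past observations and its own randomization. It may know $T,B,\varsigma$, and $\Psi$. Put
$$u_t=\sup_{g\in\mathcal C_t}\max_{x\in\mathcal D}g(x).$$
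The procedure is *optimistic* if, whenever $\mathcal C_t$ is nonempty, some $g_t\in\mathcal C_t$ satisfies $g_t(x_t)=u_t$.

For any procedure, define the *certified regret*
$$\overline{\mathcal R}(T;f)=\sum_{t=1}^T[u_t-f(x_t)]_+ .$$
If every $\mathcal C_t$ contains $f$, then $\mathcal R\le\overline{\mathcal R}$. The usual analysis of an optimistic algorithm starts from this inequality and bounds $\overline{\mathcal R}$.

Write $\|g\|_t^2=\sum_{i<t}g(x_i)^2$. Let $\mu_{t-1}$ and $\sigma_{t-1}(\cdot;\rho_t)$ be the posterior mean and standard deviation with ridge parameter $\rho_t$. The latter satisfies
$$\sigma_{t-1}(x;\rho)=\sup\{g(x):\|g\|^2+\rho^{-1}\|g\|_t^2\le1\}$$
(Wang and Zhang 2023, Lemma 2). Hence GP-UCB, which maximizes $\mu_{t-1}+\beta_t^{1/2}\sigma_{t-1}$, is the optimistic procedure for
$$\mathcal C_t=\{g:\|g-\mu_{t-1}\|_t^2+\rho_t\|g-\mu_{t-1}\|^2\le L_t\}.\tag{2}$$

### 2.2. Known Regret Bounds

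Scarlett et al. (2017) proved the minimax lower bound $\Omega(T^{(\nu+d)/(2\nu+d)})$. Elimination and partitioning methods attain it up to logarithmic factors (Liu et al. 2021, Li and Scarlett 2022), and Ma and Scarlett (2026) give sharper and more general statements.

For GP-UCB, Whitehouse et al. (2023) obtained $\widetilde O(T^{(\nu+2d)/(2\nu+2d)})$ by letting the ridge parameter grow with $T$. Other constructions use likelihood ratios and martingale mixtures (Emmenegger et al. 2023, Flynn and Reeb 2025, Kirschner et al. 2025). The bounds of Flynn and Reeb are strictly tighter than the self-normalized ones, but their regret guarantee has the same order.

The closest negative result is (1). Xu (2026) also proves regret lower bounds for specified calibrations of GP-UCB, on a constructed kernel. Lattimore (2023) and Hu and Simchi-Levi (2026) show that pointwise intervals must be wide for specially built kernels and adaptive designs. Lattimore and Szepesvári (2017) study a different failure of optimism, concerning instance-dependent rates. Our lower bounds range over all valid confidence sequences of a given shape. They hold for the standard Matérn kernel, on the procedure's own trajectory.

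## 3. Main Results

**Assumption 1 (Coverage).** There is a constant $p_0\in(0,1)$ such that, for every $f\in\mathcal B$, the event $\mathcal E_T=\{f\in\mathcal C_t\text{ for all }t\le T\}$ has probability at least $p_0$.

**Assumption 2 (Least-Squares Form).** Each $\mathcal C_t$ is bounded and can be written as
$$\mathcal C_t=\Big\{g\in\mathcal H:\Big(\sum_{i<t}(z_{t,i}-g(x_i))^2,\ \|g-g_t^\circ\|^2\Big)\in S_t\Big\}.$$
Here $S_t\subset\mathbb R^2$ is convex and is closed under decreasing either coordinate. The numbers $z_{t,i}$, the function $g_t^\circ\in\mathcal H$, and the region $S_t$ may depend arbitrarily on the past.

One degenerate case must be excluded. If $\mathcal C_t=\mathcal B$, every point has upper confidence bound $B$, so every sampling rule is optimistic. On $\mathcal E_T$, define the relative width
$$\omega_t=\frac{u_t-f(x_t)}{B+\operatorname{diam}\mathcal C_t}\in[0,1],$$
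where the diameter is taken in $\mathcal H$.

**Assumption 3 (Nonvacuity).** There is a sequence $\epsilon_T\to0$ such that, for every $f\in\mathcal B$,
$$\mathbb P_f\Big(\mathcal E_T\text{ and }\frac1T\sum_{t\le T}\omega_t>\epsilon_T\Big)\le\epsilon_T .$$

By Markov's inequality, Assumption 3 holds whenever the worst-case expected certified regret is $o(T)$.

**Example 1 (GP-UCB with arbitrary tuning).** The ellipsoid (2) satisfies Assumption 2, with $S_t$ a half-plane. The parameters $(\rho_t,\beta_t)$ may be data-dependent and nonmonotone, and $\mu_{t-1}$ may be replaced by any estimator in $\mathcal H$. Section 5.2 shows that Assumption 3 holds if the $\rho_t$ have a deterministic upper bound that is $o(T)$, however large $\beta_t$ is.

**Example 2 (Likelihood-based sets).** A quadrant $S_t$ gives
$$\Big\{g\in\mathcal B:\sum_{i<t}(y_i-g(x_i))^2\le r_t\Big\}.$$
This includes the sets of Flynn and Reeb (2025) and unweighted Gaussian likelihood-ratio or mixture sets over $\mathcal B$. The prior or online predictor affects only $r_t$. Other choices of $z_{t,i}$ and $S_t$ give the least-squares sets of Russo and Van Roy (2013) and the online-to-confidence-set conversion of Abbasi-Yadkori et al. (2012).

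**Theorem 1.** *Let $\nu>0$ and $d\ge1$. For all sufficiently large $T$ and every optimistic procedure satisfying Assumptions 1–3, there is $f\in\mathcal B$ such that*
$$\mathbb P_f\Big(\mathcal R(T;f)\ge c\,T^{\frac{\nu+2d}{2\nu+2d}}\Big)\ge p_0/2 .$$
*Conversely, GP-UCB with $\rho_t=T^{d/(2\nu+2d)}$ and a suitable constant $\beta_t$ satisfies these assumptions and has $\sup_{f\in\mathcal B}\mathbb E\,\mathcal R(T;f)\le C\,T^{\frac{\nu+2d}{2\nu+2d}}$.*

The converse is the argument of Whitehouse et al. (2023), combined with an information-gain estimate free of logarithms. The new statement is the lower bound.

*Proof sketch.* Divide the domain into about $J\asymp T^{d/(2\nu+2d)}$ cells. In each cell, place or omit a bump of height $\alpha\asymp\sqrt{J/T}$. The data cannot determine the pattern, so a valid set contains two patterns that differ in many cells. Quadratic constraints allow this discrepancy to be concentrated in three cells, which produces a member of the set of height about $\alpha\sqrt J$. We put a true peak of slightly smaller height in one further cell, the core. Optimism then spreads the queries over the domain, and only $o(T)$ of them fall in the core. ∎

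The same construction answers our opening question directly.

**Corollary 1.** *Suppose GP-UCB uses $\rho_t\le\bar\rho$ and $\beta_t\le\bar\beta$ for deterministic $\bar\beta$ and $\bar\rho\in[1,T]$. If the ellipsoids (2) satisfy Assumption 1, then for large $T$,*
$$(\bar\rho\bar\beta)^{1+\frac d{2\nu}}\ \ge\ \bar\rho\,\bar\beta^{1+\frac d{2\nu}}\ \ge\ c\,T^{\frac d{2\nu+2d}}.$$

We next drop the connection with least squares.

**Assumption 4 ($m$ Ellipsoids).** Each set has the form $\mathcal C_t=\{g:q_{t,j}(g)\le0,\ j=1,\dots,m\}$. The $q_{t,j}$ are convex quadratic functionals on $\mathcal H$, possibly degenerate, and may depend arbitrarily on the past.

This allows weighted or discarded observations, separate models on subdomains, and learned kernels whose RKHS contains $\mathcal H$.

**Theorem 2.** *Define*
$$\Phi(T,m)=m^{-1/2}\,T^{\frac{\nu+2d}{2\nu+2d}}+T^{\frac{\nu+d}{2\nu+d}}.$$
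*For all sufficiently large $T$ and all $m\ge1$,*
$$c\,\Phi(T,m)\ \le\ \inf\ \sup_{f\in\mathcal B}\mathbb E\,\overline{\mathcal R}(T;f)\ \le\ C(\log T)^{7/2}\,\Phi(T,m).$$
*The infimum is over all procedures satisfying Assumptions 1 and 4, optimistic or not. Here $c$ may also depend on $p_0$.*

*Proof sketch.* With $m$ constraints, the concentration step above loses a factor $\sqrt m$. For the upper bound, we estimate multiscale coefficients of $f$ and assign them to $m$ groups at random. Each group receives about a $1/m$ share of the squared error and defines one ellipsoid. ∎

The two terms of $\Phi$ balance at $m=T^{\nu d/((\nu+d)(2\nu+d))}$. For example, take $\nu=5/2$ and $d=5$. One ellipsoid can certify $T^{5/6}$ and no less, while certifying the minimax rate $T^{3/4}$ takes about $T^{1/6}$ ellipsoids. A separate model on each cell of the minimax partition would use $T^{1/2}$.

## 4. Construction of Hard Instances

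### 4.1. A Hypercube of Matérn Bumps

Put $s=\nu+d/2$. The space $\mathcal H$ is norm-equivalent to $H^s(\mathcal D)$ (Wendland 2004, Chapter 10). All cubes below are closed, axis-parallel, and contained in $\mathcal D$. Let $|g|_{s,Q}$ be the Sobolev seminorm of order $s$ on $Q$, in the Slobodeckij sense when $s$ is not an integer. For cubes with disjoint interiors,
$$\sum_Q|g|_{s,Q}^2\le C\|g\|^2.\tag{3}$$
Rescaling a cube of side $w$ to the unit cube multiplies this seminorm by $w^\nu$.

Fix $\psi\in C_c^\infty((0,1)^d)$ with $0\le\psi\le1$ and value $1$ at the center. Let $\psi_Q$ be its rescaled copy on $Q$. Let $\mathcal P$ be the polynomials of degree less than $s$, and put $\kappa=\min(\nu,1)/2$.

**Lemma 1.** *There is $C_0\ge1$ with the following properties.*

*(i) If the cubes $Q_j$ have side $w$ and disjoint interiors, then*
$$C_0^{-1}w^{-\nu}|\xi|_2\le\Big\|\sum_j\xi_j\psi_{Q_j}\Big\|\le C_0w^{-\nu}|\xi|_2 .$$

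*(ii) Suppose $\|e\|_\infty\le M$ and $\|e\|\le b$, where $0<M\le b$. Put $w=(M/b)^{1/\nu}$. If $|x-x'|_\infty\le w$, then*
$$|e(x)-e(x')|\le C_0M(|x-x'|_\infty/w)^\kappa .$$

*(iii) If $Q$ has side $w$, then $\inf_{p\in\mathcal P}\sup_Q|g-p|\le C_0w^\nu|g|_{s,Q}$.*

*Proof.* In (i), the supports are disjoint. So for $k=0$ and $k=\lceil s\rceil$, the $H^k(\mathbb R^d)$ norm of the sum is at most $Cw^{d/2-k}|\xi|_2$. Interpolation gives the upper bound. The lower bound follows from (3) and rescaling.

For (ii), take a cube of side $w$ containing $x$ and $x'$, and rescale it to the unit cube. The rescaled function has $L^2$ norm at most $M$ and seminorm at most $Cw^\nu b=CM$. Now apply the embedding $H^s\subset C^\kappa$.

Part (iii) is the Bramble–Hilbert lemma (see Dupont and Scott 1980 for fractional orders), followed by the same embedding and rescaling. ∎

Set
$$n=\big\lceil(16TB^2/\varsigma^2)^{1/(2\nu+2d)}\big\rceil,\qquad h=1/n,\qquad J=n^d-1,$$
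$$H_0=\frac{Bh^\nu}{2C_0}\asymp T^{-\frac\nu{2\nu+2d}},\qquad\alpha=H_0/\sqrt J .$$
For large $T$ we have $J\ge n^d/2$, and therefore
$$T\alpha^2/\varsigma^2\le J/16.\tag{4}$$

Partition $\mathcal D$ into cubes $Q_0,\dots,Q_J$ of side $h$. For a fixed $\Delta\in[0,H_0]$ and $\xi\in\mathbb R^J$, define
$$f_\xi=\Delta\psi_{Q_0}+\alpha\sum_{j=1}^J\xi_j\psi_{Q_j}.$$
When $\xi\in\{0,1\}^J$, the function $f_\xi$ is nonnegative, and it lies in $\mathcal B$ by Lemma 1(i). Following Wang and Zhang (2023), we call the cell $Q_0$ around the peak the *core*.

### 4.2. Valid Sets Contain Many Patterns

Let
$$\Xi=\{\xi\in\{0,1\}^J:f_\xi\in\mathcal C_t\text{ for all }t\le T\}.$$
We say that $\Xi$ *shatters* $I\subset\{1,\dots,J\}$ if every element of $\{0,1\}^I$ is the restriction of a member of $\Xi$. Let $\mathcal G$ be the event that $\Xi$ shatters some $I$ with $|I|\ge J/4$. Write $\mathbb P_\xi$ for the law of the run when $f=f_\xi$.

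The next lemma is a hypercube argument of the kind used for honest nonparametric confidence sets, whose study goes back to Li (1989).

**Lemma 2.** *For every procedure, there is $\xi\in\{0,1\}^J$ such that $\mathbb P_\xi(\mathcal E_T\setminus\mathcal G)\le e^{-J/32}$.*

*Proof.* Off $\mathcal G$, the Sauer–Shelah lemma (Sauer 1972) and Hoeffding's inequality give
$$|\Xi|\le\sum_{i<J/4}\binom Ji\le2^Je^{-J/8}.$$
Hence the events $F_\xi=\{\xi\in\Xi\}\setminus\mathcal G$ satisfy $2^{-J}\sum_\xi\mathbb P_0(F_\xi)\le e^{-J/8}$.

The likelihood ratio $d\mathbb P_\xi/d\mathbb P_0$ is a product over rounds. Under $\mathbb P_0$, its $t$th factor has conditional second moment
$$\exp\{(f_\xi-f_0)(x_t)^2/\varsigma^2\}\le\exp(\alpha^2/\varsigma^2).$$
By (4), the ratio has second moment at most $e^{J/16}$. The Cauchy–Schwarz inequality now gives
$$2^{-J}\sum_\xi\mathbb P_\xi(F_\xi)\le(e^{J/16}e^{-J/8})^{1/2}=e^{-J/32}.$$
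When $f=f_\xi$, the event $F_\xi$ is $\mathcal E_T\setminus\mathcal G$. ∎

### 4.3. From Many Low Bumps to One Tall Bump

The lemmas of this subsection are deterministic. Given $f,g,g'\in\mathcal C_t$, define
$$a=\max_e\|e\|_t,\qquad b=\max_e\|e\|,\qquad M=\max_e\|e\|_\infty,\tag{5}$$
where $e$ ranges over $\{g-f,\ g'-f\}$. For $H>0$, call a cube $Q$ *$H$-admissible* if
$$H\|\psi_Q\|_t\le a\quad\text{and}\quad H\|\psi_Q\|\le b.$$

**Lemma 3.** *Suppose Assumption 2 holds, $f\ge0$, and $M>0$. If three cubes with disjoint interiors are $H$-admissible, then*
$$u_t\ge\min\Big\{\frac H{20},\ \frac{H^2}{200M}\Big\}.$$

*Proof.* Let $q_1,q_2$ be the two functionals in Assumption 2. Their quadratic parts are $\|\cdot\|_t^2$ and $\|\cdot\|^2$. For $\theta\in(0,1/4]$, put
$$\bar g=(1-2\theta)f+\theta g+\theta g',\qquad\bar q_i=(1-2\theta)q_i(f)+\theta q_i(g)+\theta q_i(g').$$
By convexity, $(\bar q_1,\bar q_2)\in S_t$. For probability weights $p_i$ and any Hilbert seminorm,
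$$\sum_ip_i|v_i|^2-\Big|\sum_ip_iv_i\Big|^2=\sum_{i<j}p_ip_j|v_i-v_j|^2.$$
Since $\theta(1-2\theta)\ge\theta/2$, this identity yields
$$q_1(\bar g)\le\bar q_1-\theta a^2/2,\qquad q_2(\bar g)\le\bar q_2-\theta b^2/2 .$$

Let $R_1,R_2,R_3$ be the three cubes. Two linear equations in three unknowns have a nonzero solution. So we can choose
$$\phi=\frac{\sqrt\theta H}5\sum_{j=1}^3\zeta_j\psi_{R_j},\qquad\max_j\zeta_j=\max_j|\zeta_j|=1,$$
such that the derivatives of $q_1$ and $q_2$ at $\bar g$ both vanish on $\phi$. Admissibility gives $\|\phi\|_t^2\le9\theta a^2/25$ and $\|\phi\|^2\le9\theta b^2/25$. Hence $q_i(\bar g+\phi)\le\bar q_i$ for $i=1,2$, and so $\bar g+\phi\in\mathcal C_t$.

Evaluating at the center of a cube with $\zeta_j=1$ gives
$$u_t\ge\sqrt\theta H/5-2\theta M.$$
The choice $\sqrt\theta=\min\{1/2,\ H/(20M)\}$ proves the lemma. ∎

**Lemma 4.** *Suppose Assumption 2 holds and $T$ is large. Let $\Delta=H_0/(120C_0^2)$ and $f=f_\xi$ with $\xi\in\{0,1\}^J$. On $\mathcal E_T\cap\mathcal G$, every $t\le T$ satisfies*
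$$u_t\ge2\Delta=2f^\star,\qquad\operatorname{diam}\mathcal C_t\ge B/(4C_0^2).$$

*Proof.* For large $T$ we have $\alpha\le\Delta$, so $f^\star=\Delta$. By shattering, some $\xi'\in\Xi$ differs from $\xi$ on a set $I$ of at least $J/4$ coordinates. Take $g=g'=f_{\xi'}$ in (5). Then
$$M=\alpha,\qquad b\ge\frac{H_0h^{-\nu}}{2C_0}=\frac B{4C_0^2},\qquad a^2=\alpha^2\sum_{j\in I}\|\psi_{Q_j}\|_t^2 .$$
The bound on $b$ proves the claim about the diameter.

The three indices $j\in I$ with the smallest $\|\psi_{Q_j}\|_t$ satisfy
$$\|\psi_{Q_j}\|_t^2\le\frac{a^2}{\alpha^2(|I|-2)}\le\frac{8a^2}{H_0^2}.$$
Also $\|\psi_{Q_j}\|\le C_0h^{-\nu}$. These three cubes are therefore $H$-admissible for $H=H_0/(3C_0^2)$. For large $T$ we have $H\ge10\alpha$, and Lemma 3 gives $u_t\ge H/20=2\Delta$. ∎

For general ellipsoids, we replace the two patterns by a whole shattering family.

**Lemma 5.** *Suppose Assumption 4 holds with $m\le J/8$. On $\mathcal G$, every $t\le T$ satisfies $u_t\ge H_0/(128\sqrt m)$.*

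*Proof.* Let $\Xi$ shatter $I$, where $|I|\ge J/4$. For each pattern on $I$, choose one extension in $\Xi$. The uniform distribution on these extensions has mean $\bar\xi\ge0$. Its covariance matrix $\Sigma$ has $I\times I$ block equal to one quarter of the identity. By eigenvalue interlacing, $\Sigma\succeq P_0/4$ for an orthogonal projection $P_0$ of rank at least $J/4$.

Write $\tilde q_j(\xi)=q_{t,j}(f_\xi)$, and let $A_j\succeq0$ be the matrix of its quadratic part. Let $P$ project onto the vectors in the range of $P_0$ that are orthogonal to all $m$ gradients $\nabla\tilde q_j(\bar\xi)$. Then $\operatorname{tr}P\ge J/8$. Averaging the inequality $\tilde q_j\le0$ over the chosen extensions gives
$$\tilde q_j(\bar\xi)\le-\operatorname{tr}(A_j\Sigma)\le-\operatorname{tr}(A_jP)/4 .$$

For each coordinate $i$, put
$$\pi_i=\sum_{j=1}^m\frac{(PA_jP)_{ii}}{\operatorname{tr}(A_jP)},$$
with $0/0=0$. Then $\sum_i\pi_i\le m$. Since $\operatorname{tr}P\ge J/8$ and $P_{ii}\le1$, at least $J/16$ coordinates have $P_{ii}\ge1/16$. One of them has $\pi_i\le16m/J$.

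Let $v$ be the $i$th column of $P$, and let $\vartheta=\sqrt{J/m}/8$. For every $j$,
$$\tilde q_j(\bar\xi+\vartheta v)\le\operatorname{tr}(A_jP)\,(\vartheta^2\pi_i-1/4)\le0 .$$
Thus $f_{\bar\xi+\vartheta v}\in\mathcal C_t$. Its value at the center of $Q_i$ is at least $\alpha\vartheta P_{ii}\ge H_0/(128\sqrt m)$. ∎

## 5. Regret Analysis

### 5.1. Bounding the Number of Core Pulls

A large upper confidence bound does not by itself cause regret, because it might be attained in the core. We now show that optimism cannot keep sampling one small region. Wang and Zhang (2023) bound core pulls with a log-determinant at the terminal ridge parameter. Our sets need not have a ridge parameter, so we extract a length scale from the set itself at each round.

Let $N_t(Q)=|\{i<t:x_i\in Q\}|$. A dyadic cube of level $i$ is a cell of the regular partition of $\mathcal D$ with side $2^{-i}$.

**Lemma 6.** *In the setting of Lemma 4, suppose the procedure is optimistic. On $\mathcal E_T\cap\mathcal G$, each $x_t$ lies in a dyadic cube $Q$ whose side $r$ satisfies*
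$$N_t(Q)+1\le CTr^d,\qquad r^\nu\le C\omega_t .$$

*Proof.* In (5), take $g=g_t$ and any $g'\in\mathcal C_t$ with $\|g'-f\|\ge\operatorname{diam}\mathcal C_t/3$. By Lemma 4,
$$b\ge c(B+\operatorname{diam}\mathcal C_t),\qquad u_t/2\le(g-f)(x_t)\le M\le b.\tag{6}$$
Put $w=(M/b)^{1/\nu}\le1$.

*Step 1: $u_t$ is comparable to $M$.* Choose $e\in\{g-f,g'-f\}$ with $\|e\|_\infty=M$. By Lemma 1(ii), $|e|\ge M/2$ on some cube of side $c_1w$. Take three subcubes $R$ of side $c_1w/3$ with disjoint interiors.

Each satisfies $(M/2)\psi_R\le|e|$, so $(M/2)\|\psi_R\|_t\le a$. Also $\|\psi_R\|\le Cw^{-\nu}=Cb/M$. The subcubes are thus $cM$-admissible, and Lemma 3 gives
$$u_t\ge c_2M.$$
Together with (6), this shows that $w^\nu=M/b\le C\omega_t$.

*Step 2: samples near $x_t$ make $a$ large.* We now have $(g-f)(x_t)\ge c_2M/2$. By Lemma 1(ii), there is $c_3\in(0,1]$ such that $g-f\ge c_2M/4$ within sup-norm distance $c_3w$ of $x_t$. Let $Q$ be a dyadic cube containing $x_t$ with side $r\in(c_3w/2,\ c_3w]$. Then $r^\nu\le C\omega_t$, and $\|g-f\|_t\le a$ gives
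$$N_t(Q)\le Ca^2/M^2.\tag{7}$$

*Step 3: large $a$ requires samples throughout the domain.* Take $H=41M$. Three $H$-admissible cubes with disjoint interiors would give $u_t>2M$ by Lemma 3, contradicting (6).

Set $C_1=(41C_0)^{1/\nu}$ and $k=\lfloor1/(C_1w)\rfloor$. If $k\le3$, then $r\ge c$, and the claim follows from $N_t(Q)+1\le T$.

Otherwise, partition $\mathcal D$ into $k^d$ cubes $R$ of side $1/k$. By Lemma 1(i), each satisfies $H\|\psi_R\|\le b$. So all but two of them must have $\|\psi_R\|_t^2>a^2/H^2$. Each such cube contains at least $\max(1,a^2/H^2)$ samples in its interior. Therefore
$$T\ge\frac{k^d}2\max\Big(1,\frac{a^2}{H^2}\Big)\ge c\,w^{-d}\max\Big(1,\frac{a^2}{M^2}\Big).$$
Combining this with (7) and $r\asymp w$ completes the proof. ∎

### 5.2. Proofs of Theorem 1 and Corollary 1

*Lower bound.* Take $\Delta$ from Lemma 4, $\xi$ from Lemma 2, and $f=f_\xi$. With probability at least
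$$p_0-e^{-J/32}-\epsilon_T\ge p_0/2,$$
the events $\mathcal E_T$ and $\mathcal G$ both hold and $\sum_t\omega_t\le\epsilon_TT$. Work on this event.

At most $\sqrt{\epsilon_T}\,T$ rounds have $\omega_t>\sqrt{\epsilon_T}$. Assign every other round to its cube from Lemma 6. The side of that cube satisfies
$$cT^{-1/d}\le r\le\bar r:=C\epsilon_T^{1/(2\nu)}.$$
A cube of side $r$ receives at most $CTr^d$ rounds, by Lemma 6 applied to the last of them. At most $(h/r+2)^d$ dyadic cubes of side $r$ meet $Q_0$. Summing over the dyadic values of $r$, the number of core pulls is at most
$$\sqrt{\epsilon_T}\,T+CT\sum_r(h+2r)^d\le\sqrt{\epsilon_T}\,T+CT(h^d\log T+\bar r^d)=o(T).$$

Each pull outside the core costs at least $\Delta-\alpha\ge\Delta/2$. Thus $\mathcal R(T;f)\ge T\Delta/4$ for large $T$. Since $\Delta\asymp T^{-\nu/(2\nu+2d)}$, this is the stated bound.

*Upper bound.* Let $K$ be the kernel matrix of $T$ points, and let $\gamma_T(\rho)$ be the maximum of $\frac12\log\det(I+K/\rho)$ over these points. For $1\le\rho\le T$,
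$$\gamma_T(\rho)\le C(T/\rho)^{d/(2\nu+d)}.\tag{8}$$
Janz et al. (2026) established the sharp order of the information gain, and we include a short proof of the form needed here.

Every $g\in\mathcal H$ has a $2$-periodic extension with $H^s$ norm at most $C\|g\|$. Hence $K\preceq C\widetilde K$, where $\widetilde K$ is the matrix of the kernel
$$\sum_{l\in\mathbb Z^d}(1+|l|^2)^{-s}e^{\mathrm i\pi l\cdot(x-x')}.$$
Hadamard's inequality in these Fourier features gives
$$2\gamma_T(\rho)\le\sum_l\log\big(1+C(T/\rho)(1+|l|^2)^{-s}\big).$$
Comparison with an integral proves (8).

The identity $\sum_t\log(1+\sigma_{t-1}^2(x_t;\rho)/\rho)=\log\det(I+K/\rho)$ and the Cauchy–Schwarz inequality now give, for any query sequence,
$$\sum_{t\le T}\sigma_{t-1}(x_t;\rho)\le2\sqrt{T\rho\gamma_T(\rho)}\le CT(\rho/T)^{\frac\nu{2\nu+d}}.\tag{9}$$

The ellipsoid (2) has diameter $2\beta_t^{1/2}$. On $\mathcal E_T$, it satisfies $u_t-f(x_t)\le2\beta_t^{1/2}\sigma_{t-1}(x_t;\rho_t)$, so $\omega_t\le\sigma_{t-1}(x_t;\rho_t)$. As $\sigma_{t-1}$ increases with $\rho$, (9) proves the claim in Example 1. It also shows that on $\mathcal E_T$, with $\bar\rho$ and $\bar\beta$ as in Corollary 1,
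$$\overline{\mathcal R}(T;f)\le C\bar\beta^{1/2}\,T(\bar\rho/T)^{\frac\nu{2\nu+d}}.\tag{10}$$

For a fixed $\rho$, the self-normalized inequality (Abbasi-Yadkori 2012, Whitehouse et al. 2023) states that, with probability at least $1-\delta$, the ellipsoids (2) all contain $f$ provided
$$L_t^{1/2}\ge\rho^{1/2}B+\varsigma\sqrt{2\gamma_T(\rho)+2\log(1/\delta)}.$$
Take $\rho=T^{d/(2\nu+2d)}$ and $\delta=1/T$. By (8), $\gamma_T(\rho)\le C\rho$, so a constant $\beta_t$ suffices. Then (10) gives the upper bound in Theorem 1. The failure event adds at most $2B$ to the expected regret. ∎

*Proof of Corollary 1.* By Lemmas 2 and 4, for some $f\in\mathcal B$ there is positive probability that $\mathcal E_T$ holds and $\overline{\mathcal R}(T;f)\ge T\Delta$. Comparison with (10) gives the second inequality. The first holds because $\bar\rho\ge1$. ∎

### 5.3. Proof of the Lower Bound in Theorem 2

First suppose $m\le J/2^{16}$. Take $\Delta=0$, so that $f_\xi\le\alpha$, and choose $\xi$ by Lemma 2. By Lemma 5, with probability at least $p_0/2$,
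$$\overline{\mathcal R}(T;f_\xi)\ge T\Big(\frac{H_0}{128\sqrt m}-\alpha\Big)\ge\frac{TH_0}{256\sqrt m}.$$
This gives the first term of $\Phi$.

The second term follows, for every $m$, from the single-bump argument of Scarlett et al. (2017). Partition $\mathcal D$ into $k^d$ cubes, where $k=\lceil(C'T)^{1/(2\nu+d)}\rceil$. When the objective is zero, some cube $Q$ has $\mathbb E\sum_t\psi_Q(x_t)^2\le Tk^{-d}$. Put $g=(B/C_0)k^{-\nu}\psi_Q\in\mathcal B$.

The Kullback–Leibler divergence of the run under $0$ from the run under $g$ is at most $B^2/(2\varsigma^2C')$. Choose $C'$ to make this at most $p_0^2/2$. By Pinsker's inequality and Assumption 1, with probability at least $p_0/2$ under the zero objective, every $\mathcal C_t$ contains $g$. On that event, $\overline{\mathcal R}(T;0)\ge T(B/C_0)k^{-\nu}$, which has the order of the second term.

Finally, suppose $m>J/2^{16}$. The first term of $\Phi$ is then $O(T\alpha)$. It is dominated by the second, because
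$$\alpha\asymp T^{-\frac{2\nu+d}{4\nu+4d}}=o\big(T^{-\frac\nu{2\nu+d}}\big).\qquad∎$$

### 5.4. Proof of the Upper Bound in Theorem 2

We may assume $m\le T$, since $\Phi(T,m)\asymp\Phi(T,T)$ for larger $m$. The procedure combines phased elimination with three familiar tools: determinant-maximizing interpolation nodes, as in barycentric spanners (Awerbuch and Kleinberg 2008); soft thresholding (Donoho 1995); and random grouping of coordinates, as in Charikar et al. (2002).

Phase $k=1,2,\dots$ has a nonempty compact active set $A_k$, with $A_1=\mathcal D$, and a budget parameter $n_k=2^{k(2\nu+d)}$. Let $D=\dim\mathcal P$.

*Step 1: coefficients on the active set.* Let $Q$ be a dyadic cube of level $i\le k$ that meets $A_k$. Choose a basis for the restrictions of $\mathcal P$ to $A_k\cap Q$. Choose nodes $Z_Q\subset A_k\cap Q$ that maximize the absolute determinant of its evaluation matrix. There are at most $D$ nodes.

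By Cramer's rule, there are $\ell_{Q,z}\in\mathcal P$ with $|\ell_{Q,z}|\le1$ on $A_k\cap Q$ such that
$$I_Qg=\sum_{z\in Z_Q}g(z)\ell_{Q,z}$$
reproduces $\mathcal P$ on that set. Lemma 1(iii) then gives
$$\sup_{A_k\cap Q}|g-I_Qg|\le C2^{-i\nu}|g|_{s,Q}.\tag{11}$$

Let $Q^+$ be the parent of $Q$, with $I_{Q^+}=0$ when $Q=\mathcal D$. Let $\Lambda_i$ be the family of functionals
$$\lambda(g)=g(z)-I_{Q^+}g(z),$$
indexed by the pairs $(Q,z)$ with $Q$ of level $i$ and $z\in Z_Q$. Then $|\Lambda_i|\le D2^{id}$, and (3) and (11) give
$$\sum_{\lambda\in\Lambda_i}\lambda(g)^2\le C2^{-2i\nu}\|g\|^2.\tag{12}$$

On $A_k\cap Q$ we have $I_Qg-I_{Q^+}g=I_Q(g-I_{Q^+}g)$. Telescoping along a chain of nested cubes, and using (11) at level $k$, yields
$$\sup_{A_k}|g|\le D\sum_{i=0}^k\max_{\lambda\in\Lambda_i}|\lambda(g)|+C2^{-k\nu}\|g\|.\tag{13}$$

*Step 2: estimation.* For each pair $(Q,z)$ of level $i$, take $\lceil n_k2^{-id}\rceil$ new samples at $z$. The phase lasts between $n_k$ and $2D(k+1)n_k$ rounds, unless the horizon interrupts it. Completed phases therefore have $n_k\le T$ and $k\le C\log T$. Together they involve at most $T$ functionals.

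Substitute the sample means into $\lambda$ to obtain $\hat\lambda$. Given the earlier phases, $\hat\lambda$ is Gaussian with mean $\lambda(f)$ and variance at most $C2^{id}/n_k$. Put $\tau_i=C(2^{id}\log T/n_k)^{1/2}$ with $C$ large. With probability at least $1-1/(2T)$, every estimate in every completed phase satisfies $|\hat\lambda-\lambda(f)|\le\tau_i$.

Define $\tilde\lambda=\operatorname{sign}(\hat\lambda)(|\hat\lambda|-\tau_i)_+$ and $e_\lambda=\tilde\lambda-\lambda(f)$. On the event just described,
$$|e_\lambda|\le\min\{2\tau_i,\ |\lambda(f)|\}.$$
Using (12), we obtain
$$\sum_{\lambda\in\Lambda_i}e_\lambda^2\le C\min\Big\{\frac{2^{2id}\log T}{n_k},\ 2^{-2i\nu}\Big\}\le Cn_k^{-\frac\nu{\nu+d}}\log T,\qquad\max_\lambda e_\lambda^2\le Cn_k^{-\frac{2\nu}{2\nu+d}}\log T.\tag{14}$$

*Step 3: the $m$ ellipsoids.* At the end of phase $k$, give each of its functionals an independent uniform label in $\{1,\dots,m\}$. Let $G_{k,j}$ be the group with label $j$.

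By Chernoff's bound, a sum of independent variables in $[0,\bar e]$ exceeds twice its mean plus $\bar e\log(1/\delta)$ with probability at most $\delta$. Apply this conditionally on the data, with $\delta=T^{-4}$, and use (14). With overall probability at least $1-1/T$, every completed phase and every label satisfy
$$\sum_{\lambda\in G_{k,j}}e_\lambda^2\le v_k^2,\qquad v_k:=C\log T\,\Big(m^{-1/2}n_k^{-\frac\nu{2\nu+2d}}+n_k^{-\frac\nu{2\nu+d}}\Big).\tag{15}$$

During phase $k+1$, use the confidence set
$$\mathcal C^{(k)}=\bigcap_{j=1}^m\Big\{g:\frac{\|g\|^2}{B^2}+\sum_{l=1}^kv_l^{-2}\sum_{\lambda\in G_{l,j}}(\lambda(g)-\tilde\lambda)^2\le k+1\Big\}.$$
In particular, $\mathcal C^{(0)}=\mathcal B$. These sets satisfy Assumption 4. They all contain $f$ on the event (15), so Assumption 1 holds for large $T$.

Work on that event. Let $g\in\mathcal C^{(k)}$ and $l\le k$. Then $\|g-f\|\le2B\sqrt{k+1}$, and every functional of phase $l$ satisfies $|\lambda(g-f)|\le2v_l\sqrt{k+1}$. Since $2^{-l\nu}\le Cv_l$, (13) gives
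$$\sup_{A_l}|g-f|\le W_l:=C(\log T)^{3/2}v_l.\tag{16}$$

*Step 4: elimination and regret.* Let $\hat f_k$ be the minimum-norm element of $\mathcal C^{(k)}$, or zero if the set is empty. Define
$$A_{k+1}=\Big\{x\in A_k:\hat f_k(x)\ge\max_{A_k}\hat f_k-3W_k\Big\}.$$
By (16) and induction, no maximizer of $f$ is eliminated. Moreover, $f\ge f^\star-5W_k$ on $A_{k+1}$, and $f\le f^\star-W_l$ on $A_l\setminus A_{l+1}$.

Applying (16) again, each $g\in\mathcal C^{(k)}$ is at most $f^\star$ outside $A_{k+1}$ and at most $f^\star+W_k$ on it. All queries of phase $k+1$ lie in $A_{k+1}$, so they satisfy $u_t-f(x_t)\le6W_k$. The first phase has bounded length. Therefore
$$\overline{\mathcal R}(T;f)\le C+C\sum_{k:\,n_k\le T}(k+2)\,n_{k+1}W_k\le C(\log T)^{7/2}\,\Phi(T,m),$$
where the last step sums two geometric series.

Off the event (15), the norm term in $\mathcal C^{(k)}$ still gives $u_t\le C\sqrt{\log T}$. That event therefore adds $O(\sqrt{\log T})$ to the expectation. ∎

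## 6. Conclusion

Polynomial effective optimism is unavoidable for GP-UCB once its ellipsoid is required to contain the objective. More generally, no choice of estimator, prior, or threshold lets optimism over valid, nonvacuous least-squares sets improve on the exponent $(\nu+2d)/(2\nu+2d)$. Changing the shape of the ellipsoid does not improve the certifiable rate either. Certifying the minimax rate takes a polynomial number of ellipsoids, and Theorem 2 determines the exponent.

Our results have two limits. First, coverage of the objective by a set is stronger than coverage by the associated pointwise band. Theorem 1 therefore complements the bound of Wang and Zhang (2023), and it does not apply to tunings whose band is valid while their ellipsoid is not. Second, Theorem 2 concerns certified regret, and the procedure attaining it uses elimination. We do not know whether a purely optimistic rule attains the same trade-off for every $m$.

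## References

Abbasi-Yadkori Y (2012) *Online Learning for Linearly Parametrized Control Problems*. PhD thesis, University of Alberta.

Abbasi-Yadkori Y, Pál D, Szepesvári C (2012) Online-to-confidence-set conversions and application to sparse stochastic bandits. *AISTATS*.

Awerbuch B, Kleinberg R (2008) Online linear optimization and adaptive routing. *J. Comput. System Sci.* 74:97–114.

Charikar M, Chen K, Farach-Colton M (2002) Finding frequent items in data streams. *ICALP*.

Donoho DL (1995) De-noising by soft-thresholding. *IEEE Trans. Inform. Theory* 41:613–627.

Dupont T, Scott R (1980) Polynomial approximation of functions in Sobolev spaces. *Math. Comp.* 34:441–463.

Emmenegger N, Mutný M, Krause A (2023) Likelihood ratio confidence sets for sequential decision making. *NeurIPS*.

Flynn H, Reeb D (2025) Tighter confidence bounds for sequential kernel regression. *AISTATS*. arXiv:2403.12732.

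Hu H, Simchi-Levi D (2026) Tight sequential confidence intervals for online kernel regression. arXiv:2611.19772.

Janz D, Akhavan A, Tsybakov AB (2026) Maximum effective dimension and information gain. arXiv:2608.24450.

Kirschner J, Krause A, Meziu M, Mutný M (2025) Confidence estimation via sequential likelihood mixing. Preprint.

Lattimore T (2023) A lower bound for linear and kernel regression with adaptive covariates. *COLT*.

Lattimore T, Szepesvári C (2017) The end of optimism? An asymptotic analysis of finite-armed linear bandits. *AISTATS*.

Li KC (1989) Honest confidence regions for nonparametric regression. *Ann. Statist.* 17:1001–1008.

Li Z, Scarlett J (2022) Gaussian process bandit optimization with few batches. *AISTATS*.

Liu Y, Wang Y, Singh A (2021) Smooth bandit optimization: Generalization to Hölder space. *AISTATS*.

Ma C, Scarlett J (2026) A general $\widetilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082.

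Russo D, Van Roy B (2013) Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*.

Sauer N (1972) On the density of families of sets. *J. Combin. Theory Ser. A* 13:145–147.

Scarlett J, Bogunovic I, Cevher V (2017) Lower bounds on regret for noisy Gaussian process bandit optimization. *COLT*.

Srinivas N, Krause A, Kakade S, Seeger M (2010) Gaussian process optimization in the bandit setting: No regret and experimental design. *ICML*.

Wang W, Zhang X (2023) On the suboptimality of GP-UCB under polynomial effective optimism. arXiv:2312.01386, revised version.

Wendland H (2004) *Scattered Data Approximation*. Cambridge University Press.

Whitehouse J, Wu ZS, Ramdas A (2023) On the sublinear regret of GP-UCB. *NeurIPS*. arXiv:2307.07539.

Xu Y (2026) Bellman-sufficient information complexity. arXiv:2606.11171.
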